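# Low-Weight Polynomial Threshold Functions for DNF and Deeper Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Klivans and Servedio showed that an $s$-term DNF over $n$ variables has a polynomial threshold function of degree $O(n^{1/3}\log s)$. We strengthen their theorem and extend it to every depth. For DNF we obtain degree $d=O(n^{1/3}\log^{2/3}s)$ together with weight $n^{O(d)}$. The sum of the degree and the logarithm of the weight is optimal, up to a factor polylogarithmic in $n$, for all $n<s\le 2^n$. The construction can be iterated. It shows that a depth-$k$ circuit with $O(n)$ gates has a polynomial threshold function of degree $\tilde O(n^{1-(2/3)^{k-1}})$. At depth three this lowers the known exponent from $3/4$ to $5/9$. Faster learning algorithms and stronger circuit lower bounds follow.

## 1 Introduction

### 1.1 Degree and Weight

A *polynomial threshold function* (PTF) for $f:\{0,1\}^n\to\{-1,1\}$ is a polynomial $p$ with integer coefficients such that $f(x)p(x)>0$ for every $x\in\{0,1\}^n$. Its *weight* is the sum of the absolute values of its coefficients.

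A class with PTFs of degree $d$ can be learned in time $n^{O(d)}$ by linear programming, whatever the weight. The weight matters when we want to use simpler algorithms such as Perceptron. It also matters when we want to substitute approximations for the variables of $p$, since it determines how accurate those approximations must be.

### 1.2 DNF and Constant-Depth Circuits

Building on work of Bshouty [5], Klivans and Servedio [15] proved that every $s$-term DNF has a PTF of degree $O(n^{1/3}\log s)$. The exponent $1/3$ is optimal by a theorem of Minsky and Papert [18]. The proof in [15] passes through a decision list which may be exponentially long, so the coefficients it produces may be doubly exponential. For polynomial-size DNF, weight $n^{O(d)}$ was obtained only at degree $d=\tilde O(\sqrt n)$ [15, 21]. Decision lists are known to admit degree $\tilde O(n^{1/3})$ and weight $2^{\tilde O(n^{1/3})}$ [16], and lower bounds on weight appear in [3, 8, 19].

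Klivans and Servedio asked whether their degree bound can be achieved with small weight, and whether it has an analogue beyond depth two. For formulas the second question is well understood, since a formula of size $S$ has approximate degree $S^{1/2+o(1)}$ [1]. Circuits, which may reuse their gates, are harder. For every $\epsilon>0$ some $AC^0$ function needs PTF degree $\Omega(n^{1-\epsilon})$ [20], and even the recent learning algorithm of [9] for general depth-three circuits takes exponential time.

The closest earlier result is due to Bun, Kothari and Thaler [7]. They showed that a depth-$k$ circuit with $O(n)$ gates has approximate degree $\tilde O(n^{1-2^{-k}})$. Applied to the gates feeding the output, this gives PTF degree $\tilde O(n^{1-2^{1-k}})$. At depth two their bound is $\tilde O(\sqrt n)$, so it does not capture the saving found in [15].

### 1.3 The Approach: A Common Denominator

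We obtain that saving at every level of a circuit. Given any $2^L$ conjunctions, we approximate all of them to error $O(2^{-L})$ by rational functions with a *single* denominator. The numerators and the denominator have degree $d=O(n^{1/3}L^{2/3})$, and their coefficients have total magnitude $n^{O(d)}$. Clearing the denominator removes one level of gates from a PTF. Because the weight stays small, the step can be repeated.

Several ingredients have earlier sources. Rational approximation was used to build PTFs by Beigel, Reingold and Spielman [4]. Branching on literals that occur in many terms is Bshouty's idea [5], and combining it with Chebyshev polynomials is the idea of [15]. The level-by-level induction follows [7], and our potential function is a variant of those used for multiplicative weights [17]. The agnostic learners for conjunctions in [10, 12] also reach the exponent $1/3$, but they depend on the input distribution, whereas we need an approximation at every point.

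The construction has two new features. First, we weight the terms so that, for every term at once, all but a few of its literals are popular. This lets us branch on popular literals in any order, and the long decision list disappears. Second, a falsified term is only penalized and is never discarded. This lets us cancel errors by inclusion–exclusion, so that accuracy $2^{-L}$ does not cost a factor $2^L$ in weight at each branching step. The second feature is essential for the iteration, in which $L$ is a power of $n$.

### 1.4 Our Results

The basic result is a degree reduction for integer combinations of conjunctions.

**Theorem 1.** *Let $g=\sum_T w_T\,T$ be an integer combination of conjunctions over $\{0,1\}^n$ with $\sum_T|w_T|\le W$, where $W\ge2$. There is an integer polynomial $p$ of degree at most $d=O(n^{1/3}\log^{2/3}W)$ and weight $n^{O(d)}$ such that $p(x)g(x)>0$ whenever $g(x)\neq0$.*

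*In particular, every $s$-term DNF has a PTF of degree at most $d=O(n^{1/3}\log^{2/3}s)$ and weight $n^{O(d)}$.*

For DNF, the degree bound alone can be had by inserting the polynomials of [6] into the proof in [15]. The content of Theorem 1 is the weight bound, which holds for all $W$. Iterating it gives our main result.

**Theorem 2.** *Let $f$ be computed by a circuit of depth $k\ge2$ on $n$ inputs whose output gate has fan-in at most $s$. Suppose that the inputs and the gates at levels $1,\dots,k-2$ number at most $m$ in total. Put $\beta=(2/3)^{k-1}$. Then $f$ has a PTF of degree at most*
$$d=O\!\left(n^{1/3}\,(m\log^3m)^{2/3-\beta}\,(\log s)^{\beta}\right)$$
*and weight $n^{O(d)}$. The constants do not depend on $k$. If $m=O(n)$ and $s=\mathrm{poly}(n)$, then $d=O(n^{1-(2/3)^{k-1}}\log^2n)$.*

The case $k=2$ contains the theorem of Klivans and Servedio. For circuits with $O(n)$ gates the exponents of $n$ compare as follows.

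| Depth $k$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| From [7, 15] | $1/3$ | $3/4$ | $7/8$ | $15/16$ |
| Theorem 2 | $1/3$ | $5/9$ | $19/27$ | $65/81$ |

We do not lower the exponent $1/3$ for polynomial-size DNF, and no construction of PTFs can. In fact Theorem 1 is nearly optimal for DNF of all larger sizes as well.

**Theorem 3.** *For all sufficiently large $n$ and all $n<s\le2^n$, there is an $s$-term DNF for which every PTF of degree $d$ and weight $W$ satisfies*
$$d+\log W=\Omega\!\left(n^{1/3}(\log s/\log n)^{2/3}\right).$$

Section 4 derives learning algorithms and circuit lower bounds from Theorem 2.

## 2 Preliminaries

### 2.1 Conjunctions, Circuits and Polynomials

Throughout, $n,s\ge2$ and $\log$ is to base 2. A *literal* is one of the $2n$ functions $x_i$ and $1-x_i$. A *conjunction* is a set of literals, and we identify it with their product. The empty conjunction is the constant 1.

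A *circuit* consists of AND and OR gates of unbounded fan-in and fan-out, and any wire may be negated. Inputs are at level 0. The *level* of a gate is the length of the longest path to it from an input, and the *depth* is the level of the output gate. In Theorem 2 the output may also be a majority gate.

For a real polynomial $p$, let $\|p\|$ be the sum of the absolute values of its coefficients. This norm is subadditive and submultiplicative, and it does not increase when $x_i^2$ is replaced by $x_i$. A literal has norm at most 2. There are at most $(n+1)^d$ monomials of degree at most $d$.

For distributions $q,q'$ on a finite set, $H(q)$ is the entropy and $D(q'\|q)$ is the relative entropy, both with natural logarithms. We use the Gibbs variational formula: for every real function $u$,
$$\max_{q'}\big(\mathbb E_{q'}[u]-D(q'\|q)\big)=\ln\mathbb E_q[e^{u}].\tag{1}$$

### 2.2 Learning Background

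We consider distribution-free PAC learning and exact learning from equivalence queries. Running times suppress a polynomial dependence on the accuracy and confidence parameters.

**Fact 4.** *If every function in a class has a PTF of degree at most $d$ and weight at most $W$, then the Perceptron algorithm learns the class in both models in time $\mathrm{poly}(n^d,W)$.*

Indeed, run over the monomials of degree at most $d$, Perceptron makes at most $(n+1)^dW^2$ mistakes [18]. A mistake bound gives an equivalence query algorithm, and hence a PAC algorithm [2].

### 2.3 Beigel's Lower Bound

Let $\mathrm{OMB}_h:\{0,1\}^h\to\{-1,1\}$ equal 1 exactly when $x\ne0$ and the largest $i$ with $x_i=1$ is odd. This function has a decision tree with $h+1$ leaves.

**Theorem 5 (Beigel [3]).** *Every PTF of degree at most $h^{1/3}$ for $\mathrm{OMB}_h$ has weight $2^{\Omega(h^{1/3})}$.*

This is the case $d=\lfloor h^{1/3}\rfloor$ of Beigel's bound $2^{\Omega(h/d^2)}$. It is used only for Theorem 3.

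## 3 The Construction

### 3.1 Approximating Short Conjunctions

The degree bound in the next lemma is known [6]; see also [14]. We give a construction in which the norm is easy to track.

**Lemma 6.** *Let $t\ge1$, let $L$ be a positive integer, and put $a=\lceil\sqrt{2et/L}\,\rceil$. For every conjunction $S$ of at most $t$ literals there is a polynomial $A_S$ with*
$$\deg A_S\le aL,\qquad \|A_S\|\le12^{aL}(1+2t)^L,\qquad |A_S-S|\le2^{-L}\ \text{ on }\{0,1\}^n.$$

**Proof.** Let $z=\sum_{\ell\in S}(1-\ell)$ count the false literals of $S$. Let $C_a$ be the Chebyshev polynomial of degree $a$, and define
$$B(z)=\frac{1-C_a(1-2z/t)}{2a^2z/t},\qquad A_S=B(z)^L\prod_{j=1}^L\Big(1-\frac zj\Big).$$
Since $C_a(1)=1$ and $C_a'(1)=a^2$, the function $B$ is a polynomial of degree $a-1$ with $B(0)=1$. Since $|C_a|\le1$ on $[-1,1]$, for $0<z\le t$ we have
$$0\le B(z)\le \frac{t}{a^2z}\le \frac{L}{2ez}.$$

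Thus $A_S=1$ when $z=0$, and $A_S=0$ when $z\in\{1,\dots,L\}$. For integers $z$ with $L<z\le t$,
$$|A_S|\le\Big(\frac L{2ez}\Big)^L\binom{z-1}{L}\le2^{-L}.$$

The coefficients of $C_a(1-2u)$ alternate in sign, so their absolute values sum to $C_a(3)\le6^a$. As a polynomial in $x$ we have $\|z/t\|\le2$, and hence $\|B(z)\|\le12^a$. Each remaining factor has norm at most $1+2t$. ∎

### 3.2 Weighting the Terms

Fix a positive integer $L$ and a number $0<\theta\le1$. Let $\mathcal T$ be a family of at most $2^L+1$ conjunctions which includes the empty conjunction. Note that $\ln|\mathcal T|\le2L$.

For a distribution $q$ on $\mathcal T$ and a literal $\ell$, write $q[\ell]=\Pr_{T\sim q}[\ell\in T]$. For a sequence $\sigma$ of literals, possibly with repetitions, the *penalty* $h_\sigma(T)$ is the number of entries of $\sigma$ that belong to $T$. We write $\sigma\ell$ for $\sigma$ followed by $\ell$.

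Let $\phi(u)=u/(u+\theta)$. On $[0,1]$ this function is increasing and concave, and it satisfies
$$0\le\phi(u)\le1,\qquad u\phi'(u)\le\tfrac14,\qquad \phi'(u)\ge\tfrac1{4\theta}\ \text{ for }u\le\theta.\tag{2}$$
Define
$$F_\sigma(q)=H(q)-\mathbb E_{q}[h_\sigma]+\frac Ln\sum_\ell\phi(q[\ell]),\qquad \Psi(\sigma)=\max_qF_\sigma(q).$$
The function $F_\sigma$ is strictly concave, so it has a unique maximizer $q_\sigma$. This maximizer has full support, because $-u\ln u$ has infinite slope at 0 while the other summands have bounded derivatives.

Call $\ell$ *popular at $\sigma$* if $q_\sigma[\ell]\ge\theta$. Call a sequence $(\ell_1,\dots,\ell_j)$ *admissible* if each $\ell_i$ is popular at $(\ell_1,\dots,\ell_{i-1})$. The empty sequence is admissible.

**Lemma 7.**

- *(a) If $T\in\mathcal T$ and $h_\sigma(T)\le L$, then at most $14\theta n$ literals of $T$ are unpopular at $\sigma$.*
- *(b) Every admissible sequence has length at most $8L/\theta$.*

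**Proof.** Fix $\sigma$, write $q=q_\sigma$, and put
$$G(T)=-h_\sigma(T)+\frac Ln\sum_{\ell\in T}\phi'(q[\ell]).$$
Since $q$ is an interior maximizer, there is a constant $c$ such that
$$G(T)=c+\ln q(T)\qquad\text{for all }T\in\mathcal T.\tag{3}$$
Averaging (3) over $T\sim q$ and using (2) gives
$$c=H(q)-\mathbb E_q[h_\sigma]+\frac Ln\sum_\ell q[\ell]\,\phi'(q[\ell])\le2L+\frac L2.$$
If $h_\sigma(T)\le L$, then (3) and $\ln q(T)\le0$ yield
$$\frac Ln\sum_{\ell\in T}\phi'(q[\ell])\le c+L\le\frac{7L}2.$$
Every summand is nonnegative, and each unpopular literal contributes at least $1/(4\theta)$ to the sum. This proves (a).

For (b), let $q'$ be any distribution on $\mathcal T$. By the concavity of $\phi$ and then (3),
$$F_\sigma(q')-F_\sigma(q)\le H(q')-H(q)+\mathbb E_{q'}[G]-\mathbb E_q[G]=-D(q'\|q).$$
Now let $\ell$ be popular at $\sigma$. We have $F_{\sigma\ell}(q')=F_\sigma(q')-q'[\ell]$, so (1) gives
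$$\Psi(\sigma\ell)-\Psi(\sigma)\le\max_{q'}\big(-q'[\ell]-D(q'\|q)\big)=\ln\big(1-(1-e^{-1})\,q[\ell]\big)\le-\frac\theta2.$$

On the other hand, $0\le\Psi(\sigma)\le4L$ for every $\sigma$. The lower bound comes from the point mass on the empty conjunction. The upper bound holds because $H(q)\le2L$ and there are $2n$ literals. So $\Psi$ can drop by $\theta/2$ at most $8L/\theta$ times. ∎

### 3.3 Rational Approximation with a Common Denominator

**Lemma 8.** *Let $L$ be a positive integer and let $\mathcal T$ be a family of at most $2^L$ conjunctions over $\{0,1\}^n$. There are real polynomials $Q$ and $P_T$, for $T\in\mathcal T$, of degree at most $d=O(n^{1/3}L^{2/3})$ and norm $n^{O(d)}$, such that on $\{0,1\}^n$*
$$Q\ge1\qquad\text{and}\qquad|P_T-Q\cdot T|\le3\cdot2^{-L}\,Q.$$

**Proof.** If $L\ge n$, take $Q=1$ and $P_T=T$. Otherwise add the empty conjunction to $\mathcal T$ and use the definitions of Section 3.2 with $\theta=(L/n)^{1/3}$. Put
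$$r=8L/\theta=8n^{1/3}L^{2/3},\qquad t=14\theta n=14n^{2/3}L^{1/3}.$$

*The denominator.* For $\sigma=(\ell_1,\dots,\ell_j)$, let $N_\sigma=\prod_i(1-\ell_i)$. This is the indicator that every literal of $\sigma$ is false. Define
$$Q=\sum_{\sigma\text{ admissible}}2^{|\sigma|}N_\sigma.$$
The sum is finite by Lemma 7(b). Its terms are nonnegative and the empty sequence contributes 1, so $Q\ge1$.

Fix $T\in\mathcal T$. If $\sigma$ contains a literal of $T$, then $N_\sigma T=0$ on the cube. Therefore
$$Q\cdot T=\sum_{\substack{\sigma\text{ admissible}\\ h_\sigma(T)=0}}2^{|\sigma|}N_\sigma T.\tag{4}$$

*Expanding one summand.* For each $\sigma$ in (4) we grow a binary tree. Its nodes are pairs $(\tau,S)$, where $\tau$ is an admissible extension of $\sigma$ and $S\subseteq T$. The root is $(\sigma,T)$. At a node $(\tau,S)$ we apply the first rule that fits.

1. If $|\tau|=|\sigma|+L$, the node is a *deep leaf*.
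2. If no literal of $S$ is popular at $\tau$, the node is a *short leaf*.
3. Otherwise choose $\ell\in S$ which is popular at $\tau$. The children are $(\tau,S\setminus\{\ell\})$ and $(\tau\ell,S\setminus\{\ell\})$.

The tree is finite because $S$ shrinks at each step. Rule 3 corresponds to the identity
$$N_\tau\cdot S=N_\tau\cdot(S\setminus\{\ell\})-N_{\tau\ell}\cdot(S\setminus\{\ell\}).$$
Applying it at every internal node gives
$$N_\sigma T=\sum_{\text{leaves }(\tau,S)}(-1)^{|\tau|-|\sigma|}N_\tau\, S.\tag{5}$$

We need two facts about the leaves.

- *Distinct leaves have distinct sequences.* Suppose their paths separate at a node $(\tau,S)$ where $\ell$ was chosen. Below the second child, every sequence begins with $\tau\ell$. Below the first child none does, because $\ell$ is no longer available.
- *Every short leaf has $|S|\le t$.* At such a leaf $h_\tau(T)=|\tau|-|\sigma|<L$, and all literals of $S$ are unpopular at $\tau$. So Lemma 7(a) applies.

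*The numerator.* Substitute (5) into (4), discard the deep leaves, and approximate the short ones by Lemma 6:
$$P_T=\sum_{\substack{\sigma\text{ admissible}\\ h_\sigma(T)=0}}2^{|\sigma|}\sum_{\substack{\text{short leaves }(\tau,S)\\ \text{of the tree of }\sigma}}(-1)^{|\tau|-|\sigma|}N_\tau A_S.$$

*The error.* An admissible $\tau$ occurs in at most one deep leaf among all the trees, since $\sigma$ must be $\tau$ with its last $L$ entries removed. The discarded terms therefore have total absolute value at most
$$\sum_{\tau\text{ admissible}}2^{|\tau|-L}N_\tau=2^{-L}Q.$$
An admissible $\tau$ occurs in at most one short leaf for each of its prefixes $\sigma$. Replacing each $S$ by $A_S$ therefore changes the sum by at most
$$2^{-L}\sum_{\tau\text{ admissible}}N_\tau\sum_{j=0}^{|\tau|}2^j\le2\cdot2^{-L}Q.$$
Together these give $|P_T-Q\cdot T|\le3\cdot2^{-L}Q$.

*Degree and norm.* With $a$ as in Lemma 6, all degrees are at most
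$$d=\lceil r\rceil+aL=O\big(r+\sqrt{tL}+L\big)=O(n^{1/3}L^{2/3}).$$
There are at most $(2n+1)^r$ admissible sequences, and each has at most $r+1$ prefixes. Also $2^{|\sigma|}\le2^r$ and $\|N_\tau\|\le2^r$. Since $t\le14n$, Lemma 6 gives $\|A_S\|=n^{O(d)}$. Hence $Q$ and $P_T$ have norm $n^{O(d)}$. ∎

### 3.4 From Rational Approximation to Threshold Functions

**Proof of Theorem 1.** At most $W$ conjunctions have a nonzero coefficient. Apply Lemma 8 to them with $L=\lceil\log W\rceil+3$, and let $p_0=\sum_Tw_TP_T$. Then
$$|p_0-Qg|\le3\cdot2^{-L}WQ\le\tfrac38Q.$$
If $g(x)\ne0$ then $|g(x)|\ge1$. In that case $p_0(x)$ has the sign of $g(x)$, and $|p_0(x)|\ge5/8$.

Let $R=(n+1)^d$, and obtain $p$ by rounding each coefficient of $Rp_0$ to the nearest integer. Rounding changes each value on the cube by at most $R/2<5R/8$, so these signs are preserved. The weight of $p$ is at most $R(\|p_0\|+1)\le W\cdot n^{O(d)}$.

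If $\log W\le n$, then $\log W=O(d)$ and this weight is $n^{O(d)}$. If $\log W>n$, we simply take $p$ to be the multilinear polynomial equal to $\mathrm{sign}(g)\in\{-1,0,1\}$ on the cube. It has integer coefficients, degree at most $n\le n^{1/3}\log^{2/3}W$, and weight at most $3^n$.

For a DNF with terms $T_1,\dots,T_s$, take $g=2\sum_iT_i-1$. ∎

**Proof of Theorem 2.** Let $V_i$ consist of the inputs and the gates of level at most $i$. Say that an integer polynomial in variables indexed by $V_i$ *represents $f$ at level $i$* if, for every input $x$, it is nonzero and has sign $f(x)$ when evaluated at the values that $V_i$ takes on $x$. Define the *cost* of a polynomial to be its degree plus the logarithm of its weight.

The output gate is a threshold of at most $s$ literals over $V_{k-1}$. So $f$ has a linear representation at level $k-1$ of weight $O(s)$. Its cost is at most some $\lambda_0$ with $1\le\lambda_0=O(\log s)$.

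Suppose that $p$ represents $f$ at level $i\ge1$ with cost at most $\lambda$, where $\lambda\ge1$. Each gate at level $i$ equals $T$ or $1-T$ for some conjunction $T$ of literals over $V_{i-1}$. Substitute these expressions into $p$ and expand. Each monomial becomes a signed sum of at most $2^{\deg p}$ conjunctions. We obtain an integer combination $g$ of conjunctions over $V_{i-1}$ whose coefficients have total absolute value at most $2^\lambda$.

Now treat the members of $V_{i-1}$ as independent variables and apply Theorem 1 to $g$. At every assignment that arises from an input $x$, the function $g$ is nonzero with sign $f(x)$. The resulting polynomial therefore represents $f$ at level $i-1$. Since $|V_{i-1}|\le m$, its cost is at most
$$Cm^{1/3}\lambda^{2/3}\log m=M^{1/3}\lambda^{2/3},\qquad\text{where } M=C^3m\log^3m$$
and $C\ge1$ is an absolute constant.

After $k-2$ such steps we have a representation at level 1 of cost at most
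$$\lambda=M^{1-(2/3)^{k-2}}\,\lambda_0^{(2/3)^{k-2}}.$$
The last step applies Theorem 1 over the $n$ inputs. It gives a PTF for $f$ of degree at most
$$d=O(n^{1/3}\lambda^{2/3})=O\big(n^{1/3}M^{2/3-\beta}\lambda_0^\beta\big)$$
and weight $n^{O(d)}$. ∎

## 4 Discussion

Theorem 2 and Fact 4 give the following learning result.

**Corollary 9.** *Depth-$k$ circuits of polynomial size with $O(n)$ gates at levels $1,\dots,k-2$ can be learned by the Perceptron algorithm, in the PAC model and from equivalence queries, in time*
$$2^{O(n^{1-(2/3)^{k-1}}\log^3n)}.$$

The constant does not depend on $k$, so the running time is $2^{o(n)}$ up to depth $(1-o(1))\log_{3/2}\log n$. Theorem 2 also allows superlinearly many gates. At depth three the degree is $\tilde O(n^{1/3}m^{2/9})$, which is sublinear for up to $n^{3-\epsilon}$ bottom gates and polynomially many middle gates.

Tarui and Tsukiji [21] showed that under every distribution a polynomial-size DNF has correlation $2^{-\tilde O(\sqrt n)}$ with a short conjunction. The weight bound strengthens this and extends it to deeper circuits.

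**Corollary 10.** *Let $f$ and $d$ be as in Theorem 2. For every distribution $\mu$ on $\{0,1\}^n$ there is a monomial $T$ of degree at most $d$ with $|\mathbb E_\mu[fT]|\ge n^{-O(d)}$.*

**Proof.** The PTF $p$ satisfies $1\le\mathbb E_\mu[fp]\le\|p\|\cdot\max_T|\mathbb E_\mu[fT]|$. ∎

Small weight also yields circuit lower bounds. Let $\mathrm{IP}_h(u,v)=(-1)^{\sum_iu_iv_i}$ for $u,v\in\{0,1\}^h$. Consider circuits with $k$ levels of AND and OR gates above a layer of parity gates. Cheraghchi, Grigorescu, Juba, Wimmer and Xie [11] proved superlinear lower bounds for computing $\mathrm{IP}_h$ in this model. Bun, Kothari and Thaler [7] obtained bounds of the form $h^{1+\Theta(2^{-k})}$, which hold even on average. In the worst case we obtain $h^{1+\Theta((2/3)^k)}$.

**Corollary 11.** *Let $k\ge3$ be fixed. A depth-$k$ circuit whose inputs are arbitrary parities of the bits of $(u,v)$, and which computes $\mathrm{IP}_h$, has*
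$$\tilde\Omega\big(h^{1/(1-(2/3)^{k-2})}\big)$$
*AND and OR gates. This is $\tilde\Omega(h^3)$ for $k=3$ and $\tilde\Omega(h^{9/5})$ for $k=4$.*

**Proof.** Suppose there are $m$ AND and OR gates. If a gate above level 1 reads parities directly, collect those wires into one new level-1 gate of the same type. This at most doubles the number of gates.

Regard the level-1 gates as the inputs of a circuit of depth $k-1$. By Theorem 2 that circuit has a PTF $p$ whose degree $d$ and weight $W$ satisfy
$$d+\log W=O\big(m^{1-(2/3)^{k-2}}\log^3m\big).$$

Each level-1 gate is constant, or is the indicator of an affine subspace of $\mathbb F_2^{2h}$, or is the complement of such an indicator. The absolute values of its Fourier coefficients therefore sum to at most 2. After we substitute these gates into $p$, the corresponding sum for $p$ is at most $2^dW$.

Every Fourier coefficient of $\mathrm{IP}_h$ has magnitude $2^{-h}$. Under the uniform distribution, then,
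$$1\le\mathbb E[\mathrm{IP}_h\cdot p]\le2^{-h}\,2^dW.$$
Hence $d+\log W\ge h$, and the bound on $m$ follows. ∎

## 5 A Lower Bound for DNF of Every Size

**Proof of Theorem 3.** We first put Theorem 5 in dual form, by a standard argument (see [13]). Let $d_0=\lfloor h^{1/3}\rfloor$. Suppose that under every distribution on $\{0,1\}^h$, some monomial of degree at most $d_0$ has correlation at least $\gamma$ in absolute value with $\mathrm{OMB}_h$.

By the minimax theorem there is then a random signed monomial $Y$ of degree at most $d_0$ with $\mathrm{OMB}_h(x)\,\mathbb E[Y(x)]\ge\gamma$ for all $x$. By Hoeffding's inequality and a union bound over $x$, some sum of $O(h/\gamma^2)$ samples of $Y$ is a PTF for $\mathrm{OMB}_h$.

Theorem 5 therefore gives a constant $c>0$ with the following property. For all large $h$ there is a distribution $\mu$ such that
$$|\mathbb E_\mu[\mathrm{OMB}_h\cdot T]|\le2^{-ch^{1/3}}\quad\text{for every monomial $T$ of degree at most }d_0.\tag{6}$$

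Let $b=\lfloor\log s/\log(n+1)\rfloor\ge1$ and $h=\lfloor n/b\rfloor$. Since $s\le2^n$, the number $h$ tends to infinity with $n$. Let $f$ be the product of $b$ copies of $\mathrm{OMB}_h$ on disjoint blocks of variables. It has a decision tree with $(h+1)^b\le s$ leaves, so it is an $s$-term DNF.

Consider a PTF $p$ for $f$ of degree $d\le bd_0/2$ and weight $W$, with any unused variables set to 0. Each monomial of $p$ has degree at most $d_0$ in at least $b/2$ blocks. Under the product distribution $\mu^b$, its correlation with $f$ factors over the blocks. So (6) gives
$$1\le\mathbb E_{\mu^b}[fp]\le W\cdot2^{-cbh^{1/3}/2}.$$
Thus every PTF for $f$ has either $d>bd_0/2$ or $\log W\ge cbh^{1/3}/2$. In both cases $d+\log W=\Omega(n^{1/3}b^{2/3})$, as required. ∎

## 6 Future Work

Theorem 3 shows that a single application of Theorem 1 is nearly optimal. It does not show that the losses must accumulate over the levels of a circuit. Is $5/9$ the right exponent for depth-three circuits with $O(n)$ bottom gates?

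It would also be interesting to reduce the weight in Theorem 1 from $n^{O(d)}$ to $2^{O(d)}$. This would remove the factor $\log^3m$ from Theorem 2.

Finally, Corollary 11 applies only to exact computation, because the denominator $Q$ may be very large on the few inputs where a circuit errs. We do not know whether the same exponents hold on average.
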